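# On Convergence Rates of Average-Reward Off-Policy Control Algorithms in Weakly Communicating MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that Differential Q-learning and RVI Q-learning, run without modification on one trajectory of a weakly communicating MDP, attain mean-square error $O(1/n)$. Earlier results for these asynchronous algorithms in this class of MDPs gave convergence without a rate. Our bound covers the reward-rate estimate and the distance of the action values from their random limit, and it extends to all moments. It holds for step sizes $c/k$, where $k$ counts visits, once $c$ exceeds an explicit threshold. Step sizes chosen without knowledge of the MDP lose only an arbitrarily slowly growing factor. For every $c>0$, the probability that a greedy policy is suboptimal at some time after $n$ is at most $C\exp(-n^\gamma)$. The data need not be Markov. We show that the order $1/n$ cannot be improved and that the threshold is sharp within a factor of nine in the worst case.

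## 1 Introduction

An agent in a continuing task is never reset, and a natural measure of its performance is its long-run reward per step. Off-policy control algorithms try to maximize this quantity using data from some other behavior. The two standard tabular algorithms are RVI Q-learning (Abounadi, Bertsekas, & Borkar 2001) and Differential Q-learning (Wan, Naik, & Sutton 2021). Both are asynchronous: each observed transition changes one action value. In this paper, we determine how fast they converge.

Wan & Sutton (2022) extended the convergence theory of both algorithms to weakly communicating MDPs. There the optimality equation can have a continuum of solutions even after normalization, and their theorems say that the iterates approach this set almost surely. Wan, Yu, & Sutton (2024) completed the analysis with a repaired stability argument. Yu, Wan, & Sutton (2024, 2025) obtained convergence to a single solution for sufficiently small step sizes. None of these theorems gives a rate.

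Rates are known for the *synchronous* algorithm, which samples every state–action pair at every iteration. The closest result is due to Kar, Chandak, Singh, & Bhatnagar (2026a). For a fixed weakly communicating MDP, they bound the mean-square span of the Bellman residual and the expected loss of the greedy policy by $O(1/n)$. They leave the asynchronous rate open. Kar et al. (2026b) give slower synchronous bounds that do not depend on a policy gap.

Existing asynchronous rates concern other algorithms or smaller classes of MDPs. Chen & Nanda (2025) assume a span contraction. Chen et al. (2026a) assume a reachability condition and use lazy dynamics. Chen et al. (2026b) use nested loops in unichain MDPs. Lee, Ryu, & Aggarwal (2026) design new single-trajectory methods for weakly communicating MDPs.

The synchronous argument does not carry over. In that setting the reward-rate estimate is subtracted from all entries at once, so it disappears in the span seminorm and leaves a nonexpansive iteration. In the asynchronous setting it changes the differences between entries. This feedback can cause divergence when entries are updated at unequal effective speeds (Antrobius & Zhang 2026). Step sizes based on visit counts equalize the speeds, but only asymptotically.

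We prove four results.

1. On a single trajectory, both algorithms converge at rate $n^{-1/2}$ in every $L^p$, and the probability of a suboptimal greedy policy decays faster than any power of $n$ (Theorem 1). The reward-rate step-size multiplier need not be small, and the observations may come from a hidden Markov chain.
2. The general step-size and sampling conditions of the earlier convergence theory already imply an explicit almost-sure rate (Theorem 2).
3. On an individual data sequence, the algorithms inherit the convergence rate of the empirical transition model (Theorem 3).
4. The rate and the main conditions in these theorems are sharp in the senses stated in Theorem 4.

The proof has two key steps. The first is a Lipschitz Lyapunov function that decays exponentially along the mean dynamics. Here we follow Kar et al. (2026a) in combining an error bound with the inequality of Cominetti, Soto, & Vaisman (2014), and we use a decomposition due to Abounadi et al. (2001). The second step is a deterministic estimate in which the error caused by asynchrony is a small multiple of the current distance to the solution set. The decay absorbs that error, so only the sampling noise determines the rate.

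Deterministic treatments of noise go back to Kushner & Clark (1978) and, for rates, to Chong, Wang, & Kulkarni (1999). Kara & Yüksel (2023) study convergence of discounted Q-learning on non-Markov data.

## 2 Preliminaries

Consider an MDP with finite state set $\mathcal S$ and finite action set $\mathcal A$. Put $\mathcal I=\mathcal S\times\mathcal A$ and $d=|\mathcal I|$. Rewards are scaled to lie in $[0,1]$. A pair $i\in\mathcal I$ has mean reward $r(i)$ and next-state distribution $P(\cdot\mid i)$. We write $e$ for the all-ones vector. Unless marked otherwise, norms and distances are in the maximum norm.

Throughout, the MDP is *weakly communicating*: it has a closed class of mutually reachable states, and all other states are transient under every policy. The optimal reward rate $r_*$ is then the same from every state. For $q\in\mathbb R^{\mathcal I}$ define
$$v_q(s)=\max_a q(s,a),\qquad g(q)(i)=\sum_s P(s\mid i)v_q(s),\qquad H(q)=r-r_*e+g(q)-q .$$
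The optimality equation is $H(q)=0$. Its solution set $\mathcal Q$ is nonempty and invariant under adding multiples of $e$. Every policy that is greedy for a solution is optimal (Puterman 1994). Greedy policies are taken to be deterministic, with ties broken arbitrarily.

The data are triples $(I_n,R_{n+1},S'_{n+1})$, $n\ge0$, consisting of a pair, a reward and a next state. They form a *trajectory* if $S'_{n+1}$ is always the state of $I_{n+1}$. They are *sampled from the MDP* if, given $I_n$ and the past, $(R_{n+1},S'_{n+1})$ has the law that the MDP assigns to $I_n$. Neither property is assumed unless stated.

Let $\nu_n(i)=\#\{m<n:I_m=i\}$. The deviation of an observation from the model is
$$\xi_n(i)=\mathbf 1\{I_n=i\}\Big(R_{n+1}-r(i),\ \big(\mathbf 1\{S'_{n+1}=s\}-P(s\mid i)\big)_{s\in\mathcal S}\Big),$$
and $\|\xi_n(i)\|_1\le3$.

For positive step sizes $\alpha_1,\alpha_2,\dots$, put $t_n=\sum_{k\le n}\alpha_k$ and $N(n,x)=\min\{m>n:t_m-t_n\ge x\}$. The letter $C$ denotes constants that do not depend on time indices and may change from line to line.

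## 3 Convergence Results

RVI Q-learning starts from a fixed $Q_0$. At step $n$ it changes only the entry $I_n$:
$$Q_{n+1}(I_n)=Q_n(I_n)+\alpha_{\nu_{n+1}(I_n)}\big(R_{n+1}-f(Q_n)+v_{Q_n}(S'_{n+1})-Q_n(I_n)\big).\tag{1}$$

**Assumption 1.** The function $f$ is $L$-Lipschitz, and there is $u>0$ such that $f(x+ze)=f(x)+zu$ for all $x\in\mathbb R^{\mathcal I}$ and $z\in\mathbb R$.

This assumption is in force throughout. It implies $L\ge u$.

Differential Q-learning replaces $f(Q_n)$ by a scalar $\bar R_n$, to which it adds $\eta>0$ times each increment of $Q_n$. It is therefore the case
$$f(q)=\bar R_0+\eta\sum_i\big(q(i)-Q_0(i)\big),\qquad L=u=\eta d,\qquad \bar R_n=f(Q_n).$$

Define
$$\mathcal Q_\infty=\{q\in\mathcal Q:f(q)=r_*\},\qquad V(x)=\operatorname{dist}(x,\mathcal Q_\infty).$$
The convergence asserted by Wan & Sutton (2022) is $V(Q_n)\to0$. A bound on $V$ also controls the reward-rate error and the residual, because
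$$|f(x)-r_*|\le LV(x),\qquad \|H(x)\|\le2V(x).$$

By Lemma 1 below, there is $\kappa>0$ such that
$$\operatorname{dist}(x,\mathcal Q)\le\kappa\|H(x)\|\quad\text{for all }x.\tag{2}$$
Fix any such $\kappa$, and set
$$\lambda_*=\min\{u,\ 1/(7\kappa^2)\}.$$

**Assumption 2.** $\alpha_k=c_k/k$, where $c_k>0$ is nondecreasing and $c_k/(1+\log k)$ is nonincreasing. We write $c_\infty=\lim c_k\in(0,\infty]$.

**Assumption 3.** There are constants $\mu(i)>0$ and $B$ such that, for all $i\in\mathcal I$, $m\ge0$, $l\ge1$ and $y>0$,
$$\Pr\Big(\max_{k\le l}\Big\{|\nu_{m+k}(i)-\nu_m(i)-k\mu(i)|+\Big\|\sum_{n=m}^{m+k-1}\xi_n(i)\Big\|_1\Big\}>y\sqrt l\Big)\le2e^{-y^2/B^2}.$$

Assumption 3 holds for a trajectory of a finite communicating MDP under any fixed policy that gives every action positive probability. No aperiodicity is needed. It also holds for observations of a finite hidden Markov chain, with $(r,P)$ the stationary one-step statistics of the observations. Optimality then refers to the MDP $(r,P)$. Appendix A.3 gives the details.

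**Theorem 1.** *Let Assumptions 1–3 hold.*

*(a) There are $C,\gamma>0$ such that, for all $n\ge1$,*
$$\Pr\big(\text{some }Q_m\text{ with }m\ge n\text{ has a suboptimal greedy policy}\big)\le C\exp(-n^\gamma).$$

*(b) Suppose $c_\infty\lambda_*>1/2$. Then $Q_n$ converges almost surely to a random point $q_\infty\in\mathcal Q_\infty$. For every $p\in[1,\infty)$ there is $C$ such that, for all $n\ge1$,*
$$\big(\mathbb E\,V(Q_n)^p\big)^{1/p}\le C\sqrt{c_n/n},\qquad \big(\mathbb E\|Q_n-q_\infty\|^p\big)^{1/p}\le C\sqrt{c_n^3/n}.$$

In particular, Differential Q-learning with any $\eta>0$ and $\alpha_k=c/k$ satisfies
$$\mathbb E\|Q_n-q_\infty\|^2+\mathbb E|\bar R_n-r_*|^2=O(1/n)\qquad\text{whenever}\quad c>\max\Big\{\frac{7\kappa^2}{2},\ \frac1{2\eta d}\Big\}.$$
If $c_k\to\infty$, however slowly, the condition in (b) holds in every weakly communicating MDP. Part (a) needs no threshold, and it also bounds the expected loss of the greedy policy.

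For step sizes $c/k$, the single-point convergence theorem of Yu, Wan, & Sutton (2024) requires $c<1/(2L_h)$, where $L_h\ge u$ is the Lipschitz constant of the mean update. That range is disjoint from the range in (b).

**Remark.** A trajectory visits transient states only finitely often, so their values cannot be learned from it. Theorem 1 then applies to the entries of the closed class (Appendix A.3).

The next theorem uses the conditions of Wan & Sutton (2022), up to a shift of indices. As in Yu, Wan, & Sutton (2024), we take the step sizes to be eventually nonincreasing.

**Assumption 4.** The step sizes are eventually nonincreasing, $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. For $x\in(0,1)$, we have $\sup_n\alpha_{\lceil xn\rceil}/\alpha_n<\infty$ and $t_{\lceil xn\rceil}/t_n\to1$. For some constant $\Delta>0$, almost surely $\liminf\nu_n(i)/n\ge\Delta$ for all $i$. For every $x>0$ and all $i,i'$, the ratio
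$$\frac{t_{\nu_{N(n,x)}(i')}-t_{\nu_n(i')}}{t_{\nu_{N(n,x)}(i)}-t_{\nu_n(i)}}$$
converges almost surely as $n\to\infty$.

**Theorem 2.** *Let the data be sampled from the MDP, and let Assumptions 1 and 4 hold. For every $\lambda\in(0,\lambda_*)$ and every pair $i$, almost surely*
$$V(Q_n)=O(\rho_{\nu_n(i)}),\qquad\text{where}\quad \rho_k=\max_{1\le l\le k}e^{-\lambda(t_k-t_l)}\sqrt{\alpha_l\log(2+t_l)}\ \longrightarrow\ 0 .$$

For $\alpha_k=c/k$ with $c\lambda_*>1/2$, this gives $V(Q_n)=O(\sqrt{\log\log n/n})$.

The third theorem involves no probability. Let $\hat r_k(i)$ and $\hat P_k(\cdot\mid i)$ be the empirical mean reward and next-state distribution over the first $k$ visits to $i$. Let $m_n=\min_i\nu_n(i)$.

**Theorem 3.** *Let Assumption 1 hold and let $\alpha_k=c/k$. Let $\varepsilon_k>0$ decrease to zero, with $k^\gamma\varepsilon_k$ nondecreasing for some $\gamma<c\lambda_*$. Consider any data sequence such that, for every $i$ and every $x>1$,*
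$$\nu_n(i)\to\infty,\qquad \frac{\nu_{\lceil xn\rceil}(i)}{\nu_n(i)}\to x,\qquad |\hat r_k(i)-r(i)|+\|\hat P_k(\cdot\mid i)-P(\cdot\mid i)\|_1=O(\varepsilon_k).$$
*Then $V(Q_n)=O(\varepsilon_{m_n})$. If also $\sum_k\varepsilon_k/k<\infty$, then $Q_n$ converges to some $q_\infty\in\mathcal Q_\infty$, and*
$$\|Q_n-q_\infty\|=O\Big(\sum_{k\ge m_n}\varepsilon_k/k\Big).$$

The condition on counts allows vanishing frequencies, such as $\nu_n(i)\sim n/\log n$.

**Theorem 4.** *Let $\alpha_k=c/k$.*

*(a) (Rate.) In the setting of Theorem 1(b), suppose that the data are sampled from the MDP. Suppose also that, at some pair, the reward is not almost surely a function of the next state. Then $\limsup_n n\,\mathbb E\|Q_n-q_\infty\|^2>0$.*

*(b) (Threshold.) If $c<1/(2u)$, then $\sqrt n\,V(Q_n)$ can be unbounded in an MDP with one state and one action. Moreover, there are deterministic communicating MDPs, with arbitrarily large least constant $\kappa$ in (2), that have the following property. If $c\le0.4\kappa^2$ and $c(1+\eta)$ is not an integer, then $\sqrt n\,V(Q_n)$ is unbounded for some initialization of Differential Q-learning.*

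*(c) (Summability.) There is a two-state communicating MDP with the following property. Let $\varepsilon_k$ be as in Theorem 3, with $\gamma<1$ and $\sum_k\varepsilon_k/k=\infty$. Then $Q_n$ fails to converge on some trajectory that satisfies the three conditions on the data in that theorem.*

## 4 Characterization of the Solution Set

This section shows that $\mathcal Q_\infty$ attracts the mean dynamics exponentially fast. In the first lemma, compactness is due to Wan & Sutton (2022) and the error bound to Kar et al. (2026a). We include a short proof.

**Lemma 1.** *The set $\mathcal Q_\infty$ is nonempty and compact, and $\sigma=1+\sup_{q\in\mathcal Q}(\max q-\min q)$ is finite. Inequality (2) holds for some $\kappa$. There is $\delta>0$ such that every greedy policy for $x$ is optimal whenever $\|H(x)\|<\delta$.*

*Proof.* Suppose $g(x)=x$. The set of minimizers of $v_x$ is closed under all actions, so it contains the communicating class. The set of maximizers is closed under a greedy policy, so it meets that class. Hence $v_x$ is constant, and so is $x$.

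The map $x\mapsto g(x)-x$ is continuous, positively homogeneous and invariant under adding multiples of $e$. Compactness of the unit sphere of $\mathbb R^{\mathcal I}/\mathbb Re$ therefore gives
$$\operatorname{dist}(x,\mathbb Re)\le C\|g(x)-x\|\le C(1+\|H(x)\|).\tag{3}$$
Thus $\sigma<\infty$. By Assumption 1, each line $q+\mathbb Re$ in $\mathcal Q$ meets $\mathcal Q_\infty$ exactly once, and these points form a closed bounded set. Since $\mathcal Q$ contains such a line, (3) also gives $\operatorname{dist}(x,\mathcal Q)\le C(1+\|H(x)\|)$.

For a deterministic policy $\pi$, let $\mathcal C_\pi$ be the polyhedron of vectors for which $\pi$ is greedy. The map $H$ is affine on $\mathcal C_\pi$. If $\mathcal C_\pi\cap\mathcal Q$ is empty, then $H(\mathcal C_\pi)$ is a closed polyhedron that misses the origin. Choose $\delta>0$ such that $\|H\|\ge\delta$ on all such $\mathcal C_\pi$.

If $\|H(x)\|<\delta$ and $x\in\mathcal C_\pi$, then $\mathcal C_\pi$ contains a solution, so $\pi$ is optimal. Hoffman's (1952) theorem says that the distance to the solution set of a feasible linear system is at most a constant times the largest constraint violation. Applied to $\mathcal C_\pi\cap\mathcal Q$, it proves (2) for these $x$. When $\|H(x)\|\ge\delta$, (2) follows from the preceding paragraph. ∎

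Let
$$h(x)=H(x)-(f(x)-r_*)e,\qquad K=2+L.$$
The map $h$ is $K$-Lipschitz and vanishes on $\mathcal Q_\infty$. Let $\Phi_t$ be the flow of $\dot x=h(x)$.

**Lemma 2.** *For every $\lambda\in(0,\lambda_*)$ there is a $\Lambda$-Lipschitz function $W$ such that*
$$V\le W\le\Lambda V,\qquad W(\Phi_tx)\le e^{-\lambda t}W(x)\quad(t\ge0).$$
*With $\lambda'=(\lambda+\lambda_*)/2$ and $C'=4+L/u+4L/(u-\lambda')$, one can take $\Lambda=(1+L/u)(C')^{\lambda/(\lambda'-\lambda)}$.*

*Proof.* **The flow of $H$.** Let $\dot y_t=H(y_t)$ with $y_0=x$. The map $T=\mathrm{id}+H$ is nonexpansive. Hence so are its Euler steps and, in the limit, this flow.

We use the following theorem of Cominetti, Soto, & Vaisman (2014). If $T$ is a nonexpansive self-map of a convex set of diameter $D$ in a normed space, and $x_{k+1}=(1-a)x_k+aTx_k$ with $0<a<1$, then
$$\|Tx_m-x_m\|\le D/\sqrt{\pi m a(1-a)}.$$
Apply it to the ball of radius $\operatorname{dist}(x,\mathcal Q)$ around a solution nearest to $x$, with $a=t/m$ and $m\to\infty$. Together with (2), this gives
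$$\operatorname{dist}(y_t,\mathcal Q)\le\frac{2\kappa}{\sqrt{\pi t}}\operatorname{dist}(x,\mathcal Q).$$
At $t=7\kappa^2/2$ the factor is less than $e^{-1/2}$. The distance is nonincreasing in $t$, so iteration gives
$$\operatorname{dist}(y_t,\mathcal Q)\le e^{1/2-t/(7\kappa^2)}V(x).$$
After time $t$, the path stays within distance $\operatorname{dist}(y_t,\mathcal Q)$ of a solution nearest to $y_t$. It therefore has a limit $y_\infty\in\mathcal Q$, and
$$\|y_t-y_\infty\|\le4e^{-\lambda't}V(x).$$

**The flow of $h$.** As in Abounadi et al. (2001), differentiation shows that
$$\Phi_tx=y_t+z_te,\qquad z_t=\int_0^te^{-u(t-s)}\big(r_*-f(y_s)\big)\,ds .$$
In particular, every $\Phi_t$ is $(1+L/u)$-Lipschitz.

Put $z_\infty=(r_*-f(y_\infty))/u$, so that $y_\infty+z_\infty e\in\mathcal Q_\infty$. Nonexpansiveness gives $V(y_\infty)\le V(x)$, and so $|z_\infty|\le(L/u)V(x)$. Also
$$z_t-z_\infty=-e^{-ut}z_\infty+\int_0^te^{-u(t-s)}\big(f(y_\infty)-f(y_s)\big)\,ds .$$
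These estimates give $V(\Phi_tx)\le C'e^{-\lambda't}V(x)$.

**The Lyapunov function.** We use the usual converse construction
$$W(x)=\sup_{t\ge0}e^{\lambda t}V(\Phi_tx).$$
Then $W\ge V$ and $W(\Phi_tx)\le e^{-\lambda t}W(x)$. Terms with $t\ge(\log C')/(\lambda'-\lambda)$ do not exceed the term with $t=0$, and each remaining term is $\Lambda$-Lipschitz in $x$. So $W$ is $\Lambda$-Lipschitz. It vanishes on $\mathcal Q_\infty$, which gives $W\le\Lambda V$. ∎

## 5 Proof Sketch of Theorems 1–3

We divide time into blocks in which every pair receives nearly the same small total step size. Over such a block, $W$ contracts up to an additive noise term, whatever the order of the updates. Appendix A.1 proves this without assuming that the iterates are bounded. Theorems 2 and 3 follow by showing that all late blocks are balanced and estimating their noise (Appendices A.4 and A.5).

Theorem 1 also requires control of the early, unbalanced period. To bound the error at time $n$, we start the block argument at a small power of $n$. This is late enough that all subsequent blocks behave well with very high probability. It is also early enough that the contraction removes any growth that occurred before. Summing the displacements of the blocks then gives the rate of convergence to $q_\infty$ (Appendix A.2). Appendix B proves Theorem 4.

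## 6 Conclusions

Asynchronous RVI Q-learning and Differential Q-learning attain mean-square error $O(1/n)$ in weakly communicating MDPs. This answers the question left by Kar et al. (2026a), and the bound holds for the iterates themselves as well as for their residuals.

The constants depend on the instance. When $c_\infty\lambda_*>2$, the asymptotic constant in the bound on $V$ is polynomial in the problem parameters, as shown in (12). We do not prove a polynomial bound on the length of the initial transient. We also do not treat the option algorithms of Wan & Sutton (2022), or adaptive behavior whose visit counts violate our assumptions.

## A Proofs

### A.1 A Deterministic Block Estimate

Fix a state $s_0$, and put
$$a_n(i)=\mathbf 1\{I_n=i\}\,\alpha_{\nu_{n+1}(i)},\qquad \varphi(q)=\big(1,\ (v_q(s)-v_q(s_0))_{s\in\mathcal S}\big).$$
The state coordinates of $\xi_n(i)$ sum to zero, so (1) can be written as
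$$Q_{n+1}(i)=Q_n(i)+a_n(i)\big(h_i(Q_n)+\langle\xi_n(i),\varphi(Q_n)\rangle\big).\tag{4}$$
The map $\varphi$ is 2-Lipschitz, and
$$\|h(q)\|\le KV(q),\qquad \|\varphi(q)\|\le\sigma+2V(q).\tag{5}$$

Fix $\lambda\in(0,\lambda_*)$ and put $\lambda_1=(\lambda+\lambda_*)/2$. Take $W$ and $\Lambda$ from Lemma 2 for the exponent $\lambda_1$, and define
$$\theta=\frac{\lambda_1-\lambda}{12\Lambda K},\qquad \bar\tau=\min\Big\{\frac1{24dK},\ \frac{\lambda_1-\lambda}{52\Lambda K^2}\Big\}.$$
Since $\lambda_1<K$ and $\Lambda\ge1$, we have $\theta\le1/12$. These constants depend on $f$ only through $L$ and $u$.

For a block of steps $[m,m')$, define its step totals and its noise by
$$A(i)=\sum_{n=m}^{m'-1}a_n(i),\qquad w=\max_i\max_{m\le l\le m'}\Big\|\sum_{n=m}^{l-1}a_n(i)\xi_n(i)\Big\|_1 .$$
Call the block *good with duration* $\tau\in(0,\bar\tau]$ if
$$\max_i|A(i)-\tau|\le\theta\tau\qquad\text{and}\qquad w\le\theta\tau .$$

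**Proposition 1.** *On a good block,*
$$\max_{m\le n\le m'}\|Q_n-Q_m\|\le4K\tau V(Q_m)+3\sigma w,\qquad W(Q_{m'})\le e^{-\lambda\tau}W(Q_m)+3\Lambda\sigma w .$$

*Proof.* Write $x=Q_m$, $V_0=V(x)$ and $D=\max_{m\le n\le m'}\|Q_n-x\|$. Throughout the block, $V(Q_n)\le V_0+D$.

Let $\ell=\sum_{n=m}^{m'-1}\|Q_{n+1}-Q_n\|$. By (4), (5) and $A(i)\le2\tau$,
$$2\ell\le4d\tau\big((K+6)(V_0+D)+3\sigma\big)\le V_0+D+\sigma .$$
Summation by parts gives, for all $i$ and $m\le l\le m'$,
$$\Big|\sum_{n=m}^{l-1}a_n(i)\langle\xi_n(i),\varphi(Q_n)\rangle\Big|\le w\Big(\max_{m\le n\le m'}\|\varphi(Q_n)\|+2\ell\Big)\le2\sigma w+3\theta\tau(V_0+D).\tag{6}$$
The drift contributes at most $2K\tau(V_0+D)$ to the displacement of any coordinate. Since $3\theta\le K$, we obtain
$$D\le3K\tau(V_0+D)+2\sigma w.$$
As $3K\tau\le1/8$, the first assertion follows.

For the second assertion, write
$$\sum_na_n(i)h_i(Q_n)-\tau h_i(x)=(A(i)-\tau)h_i(x)+\sum_na_n(i)\big(h_i(Q_n)-h_i(x)\big).$$
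With (6), this yields
$$\|Q_{m'}-x-\tau h(x)\|\le3K\theta\tau V_0+3K\tau D+2\sigma w .$$
Gronwall's inequality gives $\|\Phi_sx-x\|\le2KsV_0$ for $s\le\tau$. Hence $\|\Phi_\tau x-x-\tau h(x)\|\le K^2\tau^2V_0$. Inserting the bound on $D$, we find
$$\|Q_{m'}-\Phi_\tau x\|\le(3K\theta+13K^2\tau)\tau V_0+3\sigma w\le\frac{(\lambda_1-\lambda)\tau}{2\Lambda}V_0+3\sigma w .$$
By Lemma 2,
$$W(Q_{m'})\le\Big(e^{-\lambda_1\tau}+\frac{(\lambda_1-\lambda)\tau}2\Big)W(x)+3\Lambda\sigma w .$$
The factor in parentheses is at most $e^{-\lambda\tau}$, because $e^{-\lambda_1\tau}\ge1/2$. ∎

Now take consecutive blocks $[n_j,n_{j+1})$ with step totals $A_j(i)$, noises $w_j$ and durations $\tau_j$. Put
$$T_j=\sum_{l<j}\tau_l,\qquad E_j=V(Q_{n_j})+\max_{n_j\le n\le n_{j+1}}\|Q_n-Q_{n_j}\|.$$
If blocks $J,\dots,j$ are good, then iterating Proposition 1 and using $e^{\lambda\bar\tau}\le2$ gives
$$E_j\le2\Lambda e^{-\lambda(T_j-T_J)}V(Q_{n_J})+12\Lambda\sigma\sum_{l=J}^je^{-\lambda(T_j-T_l)}w_l .\tag{7}$$
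For $n_j\le n\le n_{j+1}$, we always have
$$V(Q_n)\le E_j,\qquad \sup_{m\ge n}\|Q_m-Q_n\|\le2\sum_{l\ge j}E_l .\tag{8}$$

### A.2 Proof of Theorem 1

Choose $0<\lambda_0<\lambda<\lambda_*$. For part (b), choose them so that $\lambda_0c_\infty>1/2$. Write $\mu_{\min}=\min_i\mu(i)$.

**A bound valid on every path.** Let $Y_n=1+V(Q_0)+\sum_{m<n}\|Q_{m+1}-Q_m\|$. By (4) and (5), $Y_{n+1}\le(1+Ca_n(I_n))Y_n$. Also $\sum_{m<n}a_m(I_m)=\sum_it_{\nu_n(i)}\le dt_n$. So there is a constant $K_0$ with
$$1+V(Q_n)\le Y_n\le Y_0e^{K_0t_n}.\tag{9}$$

**Blocks.** By Assumption 2, $\alpha_k$ is nonincreasing and $c_1/k\le\alpha_k\le c_1(1+\log k)/k$. In particular, $t_n=O(\log^2n)$.

Take $n_0$ large, set $n_{j+1}=N(n_j,\bar\tau/2)$, and let $\tau_j=t_{n_{j+1}}-t_{n_j}\in[\bar\tau/2,\bar\tau]$. The bounds on $\alpha_k$ and the monotonicity of $c_k$ give
$$\frac1{C\log n_j}\le\log\frac{n_{j+1}}{n_j}\le C,\qquad \alpha_{n_j}\le C\alpha_{n_{j+1}},\qquad n_{j+1}-n_j\le\frac{\bar\tau}{\alpha_{n_{j+1}}}.\tag{10}$$

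**Balance.** Let $U_J$ be the event that $|\nu_n(i)-n\mu(i)|\le n^{3/4}$ for all $i$ and all $n\ge n_J$. Assumption 3 and a union bound give $\Pr(U_J^c)\le C\exp(-n_J^{1/3})$.

Assumption 2 implies that $c_k/c_n\to1$, uniformly for $k/n$ in a compact subset of $(0,\infty)$. On $U_J$, for $j\ge J$, both $A_j(i)$ and $\tau_j$ therefore have the form
$$(1+o(1))\,c_{n_j}\Big(\log\frac{n_{j+1}}{n_j}+O(n_j^{-1/4})\Big),$$
with deterministic bounds on the error terms. By (10), the logarithm dominates the term $O(n_j^{-1/4})$. So, for $J$ beyond a deterministic index, $|A_j(i)-\tau_j|\le\theta\tau_j$ holds on $U_J$ for all $i$ and all $j\ge J$.

**Noise.** For such $J$, enlarged if necessary, and on $U_J$, the successive step sizes used for a pair in block $j\ge J$ are nonincreasing and at most $2\alpha_{n_j}/\mu_{\min}$. Summation by parts gives $w_j\le\omega_j$, where
$$\omega_j=\frac{2\alpha_{n_j}}{\mu_{\min}}\max_i\max_{n_j\le l\le n_{j+1}}\Big\|\sum_{n=n_j}^{l-1}\xi_n(i)\Big\|_1 .$$
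By Assumption 3 and (10),
$$\Pr(\omega_j>y)\le2d\exp\big(-y^2/(C\alpha_{n_j})\big),\qquad \|\omega_j\|_{L^p}\le C\sqrt{\alpha_{n_j}}.$$
Fix $\epsilon\in(0,\theta\bar\tau/2]$, and let $G_J=U_J\cap\{\omega_l\le\epsilon\text{ for all }l\ge J\}$. For large $J$, all blocks from $J$ onward are good on $G_J$, and
$$\Pr(G_J^c)\le C\exp(-n_J^{1/3}).$$

**The starting block.** Put $\zeta=(\lambda-\lambda_0)/(2(K_0+\lambda))$. Given $j$, let $J\le j$ be the first index with $n_J\ge n_j^\zeta$. By (10), $n_J\le Cn_j^\zeta$.

The ratio $t_n/\sum_{k\le n}k^{-1}$ is a running weighted average of the nondecreasing sequence $c_k$, so it is nondecreasing. Hence $t_{n_J}\le2\zeta t_{n_j}$ for large $j$. Inserting (9) into (7), we get, on $G_J$ and for all $j'\ge j$,
$$E_{j'}\le Ce^{-\lambda_0t_{n_{j'}}}+12\Lambda\sigma\sum_{l=J}^{j'}e^{-\lambda(t_{n_{j'}}-t_{n_l})}\omega_l .\tag{11}$$
The complement of $G_J$ has probability at most $C\exp(-n_j^{\zeta/3})$.

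**Part (a).** Every block has duration at least $\bar\tau/2$, so the weights in (11) have a uniformly bounded sum. Choose $\epsilon$ so small that the second term is less than $\delta/4$ on $G_J$. For large $j$, the first term is also less than $\delta/4$.

On $G_J$ we then have $\|H(Q_m)\|\le2V(Q_m)<\delta$ for all $m\ge n_j$. Lemma 1 and the bound $n_{j+1}\le Cn_j$ prove (a) with $\gamma=\zeta/4$. Small values of $n$ are covered by enlarging $C$.

**Part (b).** The increment of $\log(e^{\lambda_0t_n}\sqrt{\alpha_n})$ from $n$ to $n+1$ is at least
$$\frac{\lambda_0c_{n+1}}{n+1}-\frac1{2n}.$$
Since $\lambda_0c_\infty>1/2$, the sequence $e^{\lambda_0t_n}\sqrt{\alpha_n}$ eventually increases to infinity.

Take $j'=j$ in (11). The first term is $o(\sqrt{\alpha_{n_j}})$. By Minkowski's inequality, the second has $L^p$ norm at most
$$C\sum_{l=J}^je^{-\lambda(t_{n_j}-t_{n_l})}\sqrt{\alpha_{n_l}}\le C\sqrt{\alpha_{n_j}}\sum_{l=J}^je^{-(\lambda-\lambda_0)(t_{n_j}-t_{n_l})}\le C\sqrt{\alpha_{n_j}}.$$
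On $G_J^c$, (9) gives $E_j\le C\exp(C\log^2n_j)$. This event therefore contributes less than any power of $1/n_j$ to the $L^p$ norm. The finitely many remaining blocks are covered by (9). Thus
$$\|E_j\|_{L^p}\le C\sqrt{\alpha_{n_j}}\quad\text{for all }j,$$
and (8) and (10) give the bound on $V(Q_n)$.

For $k\ge n$, Assumption 2 gives $c_k\le c_n(1+\log(k/n))$. Using (10) again,
$$\Big\|\sum_{l\ge j}E_l\Big\|_{L^p}\le C\sum_{l\ge j}\sqrt{\alpha_{n_l}}\le C\sum_{k>n_j}\alpha_k^{3/2}\le C\sqrt{c_{n_j}^3/n_j}.$$
By (8), $Q_n$ is almost surely a Cauchy sequence, its limit lies in $\mathcal Q_\infty$, and the second bound in (b) holds. ∎

**The asymptotic constant.** Suppose $c_\infty\lambda_*>2$, and take $\lambda=\lambda_*/2$ and $\lambda_0=\lambda_*/4$. Then $\Lambda\le(37L/u)^7$, and $n_{j+1}\le2n_j$ for large $j$. Up to absolute constants, $\|\omega_j\|_{L^p}$ is at most $B\sqrt{(p+\log d)\bar\tau\alpha_{n_j}}/\mu_{\min}$, and the geometric sum above is at most $1/(\lambda_*\bar\tau)$. The other terms are of smaller order. Hence, for an absolute constant $C_0$,
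$$\limsup_n\frac{\|V(Q_n)\|_{L^p}}{\sqrt{\alpha_n}}\le C_0\,\frac{\Lambda\sigma B\sqrt{p+\log d}}{\mu_{\min}\lambda_*\sqrt{\bar\tau}}.\tag{12}$$

### A.3 Verifying Assumption 3

Suppose $(I_n,R_{n+1},S'_{n+1})$ is a function of $X_n$, where $X_n$ is a finite Markov chain with one recurrent class. Suppose every pair $i$ has stationary probability $\mu(i)>0$. Let $r(i)$ and $P(\cdot\mid i)$ be the stationary conditional mean reward and next-state distribution.

The variable $\mathbf 1\{I_n=i\}-\mu(i)$ and each coordinate of $\xi_n(i)$ have the form $F(X_n)$, where $F$ has stationary mean zero. If $\Pi$ is the transition matrix of the chain, the Poisson equation $F=\hat F-\Pi\hat F$ has a solution. Each partial sum of $F(X_n)$ is therefore a martingale with bounded increments plus a term bounded by $2\|\hat F\|$. The maximal Azuma–Hoeffding inequality gives Assumption 3 for sufficiently large $B$.

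If the data form a trajectory, the MDP $(r,P)$ is communicating. Indeed, a stationary path visits every state infinitely often and uses only transitions that have positive probability under $P$. For an ordinary MDP with finitely many reward values and a fixed behavior policy, take $X_n=(I_n,R_{n+1},S'_{n+1})$.

**Transient states.** Now let a trajectory of a finite weakly communicating MDP be generated by a fixed policy that gives every action positive probability. The argument above verifies Assumption 3 for the pairs of the closed class. The time $n_*$ of entry into that class has a geometric tail.

Suppose that $f$, as a function of the entries of the closed class, satisfies Assumption 1 with the same $L,u$ for all values of the other entries. This holds for Differential Q-learning. After time $n_*$, these entries follow (1) in a communicating MDP, with the other entries frozen. Define $\kappa$ for that MDP, and define $\mathcal Q_\infty$ using the resulting random restriction of $f$.

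The constants in Proposition 1 do not depend on the frozen entries. In the proof of Theorem 1, intersect $G_J$ with $\{n_*\le n_J\}$, which preserves the probability bound. Directly from (1), $\|Q_n\|\le Ce^{Ct_n}$, so (9) holds with right-hand side $C\exp(K_0t_{\max(n,n_*)})$ for a suitable $K_0$. The variable $\exp(K_0t_{n_*})$ has all moments, and the Cauchy–Schwarz inequality handles $G_J^c$.

Theorem 1 therefore holds for the entries of the closed class. A policy that is optimal on that class is optimal from every state.

### A.4 Proof of Theorem 2

Eventual monotonicity and square summability give $\alpha_l=O(l^{-1/2})$. Thus $\alpha_l\log(2+t_l)\to0$. Since $t_k\to\infty$, it follows that $\rho_k\to0$.

Use Appendix A.1 with an exponent $\tilde\lambda\in(\lambda,\lambda_*)$. By Assumption 4, there is a deterministic $M\ge1$ such that, almost surely and for all large $n$,
$$\alpha_{n+1}\le a_n(I_n)\le M\alpha_{n+1}.$$
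Put $x=\bar\tau/(2M)$, $n_0=1$ and $n_{j+1}=N(n_j,x)$. For large $j$ we have $x\le\sum_{i'}A_j(i')\le\bar\tau$.

The ratios $A_j(i')/A_j(i)$ converge by assumption. As observed by Borkar (1998), their limits equal one. Indeed, by the Stolz–Cesàro theorem they equal the limits of $t_{\nu_{n_j}(i')}/t_{\nu_{n_j}(i)}$, and $t_{\nu_n(i')}/t_n\to1$ for every $i'$.

Take $\tau_j=A_j(i)$ and $k_j=\nu_{n_j}(i)$. For large $j$, the balance condition holds and $\tau_j\in[x/(2d),\bar\tau]$. Moreover, $T_j-T_l=t_{k_j}-t_{k_l}$.

To estimate $w_j$, replace $a_n(i')$ by $\min\{a_n(i'),M\alpha_{n+1}\}$. Almost surely this changes only finitely many terms. The weighted noise is then a martingale difference sequence bounded by $3M\alpha_{n+1}$, and the sum of $\alpha_{n+1}^2$ over a late block is at most $2x\alpha_{n_j}$. The maximal Azuma–Hoeffding inequality and the Borel–Cantelli lemma give, almost surely,
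$$w_j=O\big(\sqrt{\alpha_{n_j}\log j}\big)=O\big(\sqrt{\alpha_{k_j}\log(2+t_{k_j})}\big).$$
The second bound uses $k_j\le n_j$ and $j\le t_{n_j}/x=O(t_{k_j})$.

All late blocks are therefore good. By (7), with a path-dependent constant and starting index,
$$E_j\le C\rho_{k_j}\Big(1+\sum_{l=J}^je^{-(\tilde\lambda-\lambda)(T_j-T_l)}\Big)=O(\rho_{k_j}).$$
Finally, $\rho_{k_j}\le e^{\lambda\bar\tau}\rho_k$ for $k_j\le k\le k_{j+1}$, so (8) completes the proof. ∎

### A.5 Proof of Theorem 3

Choose $\gamma/c<\lambda_0<\lambda<\lambda_*$. Put $x=e^{\bar\tau/c}$, $n_0=1$, $n_{j+1}=\lceil xn_j\rceil$ and $\tau_j=\bar\tau$. The condition on counts gives $A_j(i)\to c\log x=\bar\tau$ for every $i$. It also gives $k_{j+1}/k_j\to x$, where $k_j=m_{n_j}$.

Fix a pair $i$, and let $Z_k$ be the sum of $\xi_n(i)$ over its first $k$ visits. Then $\|Z_k\|_1\le Ck\varepsilon_k$. For $1\le a<b$,
$$\sum_{k=a+1}^b\frac{Z_k-Z_{k-1}}k=\frac{Z_b}b-\frac{Z_a}{a+1}+\sum_{k=a+1}^{b-1}\frac{Z_k}{k(k+1)}.$$
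The right-hand side has $\ell_1$ norm at most $C\varepsilon_a(1+\log(b/a))$. Hence $w_j=O(\varepsilon_{k_j})$, and all late blocks are good.

For large $l$,
$$\varepsilon_{k_l}/\varepsilon_{k_{l+1}}\le(k_{l+1}/k_l)^\gamma\le e^{\lambda_0\bar\tau}.$$
Thus (7) gives $E_j=O(\varepsilon_{k_j})=O(\varepsilon_{k_{j+1}})$. For $n_j\le n\le n_{j+1}$ we have $m_n\le k_{j+1}$, and the first assertion follows.

The same ratio bounds give $\varepsilon_{k_l}\le C\sum_{k_{l+1}\le k<k_{l+2}}\varepsilon_k/k$ for large $l$. Summing over $l\ge j$ and applying (8) proves the second assertion. ∎

## B Proof of Theorem 4

**Part (a).** Let $i$ be the specified pair. For every vector $v$, the variance of $R+v(S')$ at $i$ is at least $\mathbb E\operatorname{Var}(R\mid S')>0$. Consider the martingale sum
$$M_n=\sum_{m=n}^{2n-1}a_m(i)\langle\xi_m(i),\varphi(Q_m)\rangle=Q_{2n}(i)-Q_n(i)-\sum_{m=n}^{2n-1}a_m(i)h_i(Q_m).$$
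Each visit to $i$ in this range uses a step size of at least $c/(2n)$. The expected number of visits is $\mu(i)n+O(\sqrt n)$. So $\mathbb EM_n^2\ge1/(Cn)$ for large $n$.

Suppose that $\mathbb E\|Q_m-q_\infty\|^2=o(1/m)$. Outside an event of exponentially small probability, $a_m(i)\le C/m$, and then $|a_m(i)h_i(Q_m)|\le C\|Q_m-q_\infty\|/m$. On that event, (9) bounds the same quantity by a polynomial in $m$. The second expression for $M_n$ now gives $\|M_n\|_{L^2}=o(n^{-1/2})$, a contradiction.

**Part (b).** With one state, one action and zero reward,
$$f(Q_n)=f(Q_0)\prod_{k\le n}(1-cu/k),\qquad V(Q_n)=|f(Q_n)|/u .$$
If $cu<1/2$ and $f(Q_0)\ne0$, then $V(Q_n)$ has exact order $n^{-cu}$.

For the second claim, take a deterministic cycle of odd length $d\ge3$, with one action and zero rewards. Then $H(x)(s)=x(s+1)-x(s)$ and $\mathcal Q=\mathbb Re$. Any two states are at undirected distance at most $(d-1)/2$, so (2) holds with $\kappa=(d-1)/4$. Equality holds when $x(s)$ is the undirected distance from $s$ to a fixed state, so this constant is the least one.

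Initialize $\bar R_0=\eta\sum_sQ_0(s)$. Then $\mathcal Q_\infty=\{0\}$ and $h(x)=\Gamma x$, where $\Gamma=P-I-\eta ee^\top$. The matrix $\Gamma$ is circulant, hence normal. Let $-\beta$ be the largest real part of its eigenvalues, and let $y$ be a corresponding complex eigenvector of Euclidean norm one. Since $\exp(2\pi\mathrm i/d)-1$ is an eigenvalue,
$$c\beta\le0.4\cdot\frac{d^2}{16}\cdot\frac{2\pi^2}{d^2}<\frac12 .$$

The $k$th passage around the cycle multiplies the iterate by a real matrix
$$F_k=\exp(c\Gamma/k)+O(k^{-2}).$$
This matrix is invertible, because each of its $d$ single-entry updates has determinant $1-c(1+\eta)/k\ne0$.

The matrices $e^{c\beta/k}\exp(c\Gamma/k)$ have Euclidean operator norm one, and they multiply $y$ by numbers of modulus one. Over $k_0\le k\le m$, their product differs in operator norm from the product of the matrices $e^{c\beta/k}F_k$ by at most $\exp(C\sum_{k\ge k_0}k^{-2})-1$. For large $k_0$ this is at most $1/2$. Consequently
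$$\|F_m\cdots F_{k_0}y\|_2\ge m^{-c\beta}/C\qquad(m\ge k_0).$$
The real or the imaginary part of $y$ satisfies such a bound for infinitely many $m$. By invertibility, some real $Q_0$ leads to that vector after $k_0-1$ passages. For this initialization, $\sqrt n\,V(Q_n)$ is unbounded.

**Part (c).** We use a rescaled version of the two-state example of Wan & Sutton (2022). In each state, the action *stay* keeps the state and has mean reward $1/2$. The action *move* changes the state and has reward $0$. Every $q\in\mathcal Q$ satisfies
$$q(1,\text{move})=q(2,\text{stay})-\tfrac12,\qquad q(2,\text{move})=q(1,\text{stay})-\tfrac12 .\tag{13}$$

Rescale $\varepsilon_k$ so that $\varepsilon_1\le1/2$. Let the trajectory repeat the round
$$(1,\text{stay}),\ (1,\text{move}),\ (2,\text{stay}),\ (2,\text{move}).$$
In round $k$, give the stay actions at states 1 and 2 the rewards $1/2+z_k\varepsilon_k$ and $1/2-z_k\varepsilon_k$, where $z_k\in\{-1,1\}$. For any choice of signs, the empirical error is at most
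$$\frac1k\sum_{l\le k}\varepsilon_l\le\frac{\varepsilon_k}{1-\gamma}.$$
Theorem 3 applies, so $V(Q_n)\to0$ and the iterates are bounded.

Let $Q$ be the iterate at the start of round $k$, and put
$$D_k=Q(1,\text{stay})-Q(2,\text{stay}),\qquad b_k(s)=v_Q(s)-Q(s,\text{stay})\ge0 .$$
The iterate moves by $O(1/k)$ during the round, so
$$D_{k+1}-D_k=\frac ck\big(2z_k\varepsilon_k+b_k(1)-b_k(2)\big)+O(k^{-2}).$$
By (13) and $V(Q_n)\to0$, for large $k$ the inequality $D_k\le1/4$ implies $b_k(2)=0$. Since $\sum\varepsilon_k/k=\infty$, keeping $z_k=1$ from any round onward must eventually make $D_k>1/4$. By symmetry, keeping $z_k=-1$ must eventually make $D_k<-1/4$. Switch the sign each time the corresponding level is passed. Then $D_k$ passes both levels infinitely often, so $Q_n$ does not converge. ∎
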